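\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\OPF}{\mathcal{OPF}}
\newcommand{\LM}{\mathbf{L}}
\newcommand{\base}{\mathbf{e}}
\newcommand{\sgen}{\mathbf{s}^g}
\newcommand{\sload}{\mathbf{s}^l}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\Bridges}{\mathcal{E}^{\rm I}}
\newcommand{\SG}{\mathcal{S}_{\rm G}}
\newcommand{\SB}{\mathcal{S}_{\rm B}}
\newcommand{\nG}{N_{\rm G}}
\newcommand{\nL}{N_{\rm L}}

\title{\LARGE \bf A Short Proof of Monotonicity for DC Optimal Power Flow\\
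with Unique Optima and Congestion Only on Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the monotonicity theorem that Zhou, Anderson, and Low use to release DC optimal power flow (OPF) data privately. Suppose that optima are unique, and that only bridges of the network are congested before and after an increase in load. We show that no generator then reduces its output. The proof compares the two optima directly, without Lagrange multipliers, a count of binding constraints, or their linear independence. Under the original assumptions, it yields the original theorem on the OPF derivative, its two corollaries, and the resulting privacy guarantee.
\end{abstract}

\section{Introduction}
Grid operators dispatch generators in response to demand, so published generation figures can reveal what individual customers consume. Differential privacy \cite{DMNS} limits this leakage by adding noise in proportion to the sensitivity of the published data. For aggregated DC optimal power flow (OPF) data, Zhou, Anderson, and Low \cite{ZAL} showed that little noise is needed when generation is monotone in load. Their main structural result \cite[Theorem~2]{ZAL} ties monotonicity to topology: under uniqueness and regularity assumptions, the derivative of generation with respect to load is nonnegative at every regular load at which all congested branches are bridges.

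The proof in \cite{ZAL} deletes the congested branches and counts the resulting components against the unsaturated generators. Linear independence of the binding constraints then places one such generator in each component, and the response to a load change is computed in three cases. Independence is itself obtained from a genericity construction for the system limits, which uses a condition on the Lagrange multipliers.\footnote{One could instead deduce independence from the fact that a unique optimum is a vertex. The decomposition and the count would remain, and the conclusion would still be local.} The same authors develop this framework in \cite{Operator}, and in \cite[Lemma~2]{Worst} they extend the independence step to arbitrary cuts. We know of no other proof of the theorem.

In this paper we replace that argument with a single exchange between two optima. If a generator reduces its output as the loads rise, we walk uphill from it in the difference of the two angle vectors and arrive at a generator that increases its output. A small transfer between these two generators is feasible at the first optimum, and its reverse is feasible at the second. They cannot both raise the cost. The resulting Theorem~\ref{thm:main} needs uniqueness but no regularity, and it covers finite changes in load. The theorem of \cite{ZAL} follows by taking a difference quotient.

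The ingredients are classical. Exchanging flow between two optima is a standard method for minimum-cost flows, of which OPF on a tree is an instance; see Granot and Veinott \cite{GV}. The same idea appears in the exchange axiom for M-convex functions \cite{MuSh}. The uphill walk is the usual argument for the discrete maximum principle, and the existence of such a path is also a case of the Aquarius theorem of Vuffray, Misra, and Chertkov \cite[Theorem~3]{VMC}. Our contribution is to apply these ideas to a meshed DC network, where power cannot be sent along a chosen path. The physical transfer does agree with the path on every bridge, and this is enough. The proof uses none of the results just cited.

\section{Background}

\subsection*{Notation}
Inequalities between vectors or matrices hold entry by entry. We write $\base_i$ for the $i$th standard basis vector, $\|\mathbf{x}\|_0$ for the size of the support of $\mathbf{x}$, and $[k]^-$ for $\min\{0,k\}$.

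\subsection{System Model}
We use the model of \cite{ZAL}. The network is a connected graph whose buses $1,\dots,\nG$ are generators and whose other $\nL$ buses are loads. Branch $e$ has susceptance $b_e>0$. Let $\mathbf{C}$ be a signed incidence matrix, $\mathbf{B}:={\rm diag}(b_e)$, and $\LM:=\mathbf{C}\mathbf{B}\mathbf{C}^{\T}$. A vector of angles $\btheta$ sends the flow $b_e(\btheta_v-\btheta_w)$ from $v$ to $w$ along the branch $e=\{v,w\}$. Its injection at bus $v$ is
\begin{equation}\label{eq:lap}
(\LM\btheta)_v=\sum_{e=\{v,w\}} b_e(\btheta_v-\btheta_w).
\end{equation}

A \emph{bridge} is a branch whose removal splits the graph into two sides, and $\Bridges$ is the set of bridges. When \eqref{eq:lap} is summed over one side, the internal flows cancel. Hence \emph{the flow across a bridge equals the total injection on the side it leaves}.

By connectivity, the kernel of the symmetric matrix $\LM$ consists of the constant vectors, so its range consists of the vectors with zero sum. For buses $i\neq j$ there is therefore a vector $\bpsi$ with
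\begin{equation*}
\LM\bpsi=\base_i-\base_j,\qquad \bpsi_1=0.
\end{equation*}
We call it the \emph{unit transfer} from $i$ to $j$.

\subsection{Optimal Power Flow}
For unit costs $\mathbf{f}\in\Real^{\nG}$ and loads $\sload\in\Real^{\nL}$, the DC OPF problem is
\begin{equation}\label{eq:opf}
\begin{aligned}
\underset{\sgen,\,\btheta}{\text{minimize}}\quad & \mathbf{f}^{\T}\sgen\\
\text{subject to}\quad & \btheta_1=0,\quad
\LM\btheta=\begin{bmatrix}\sgen\\-\sload\end{bmatrix},\\
& \underline{\mathbf{s}}^g\le\sgen\le\overline{\mathbf{s}}^g,\quad
\underline{\mathbf{p}}\le\mathbf{B}\mathbf{C}^{\T}\btheta\le\overline{\mathbf{p}}.
\end{aligned}
\end{equation}
The generation limits $\underline{\mathbf{s}}^g<\overline{\mathbf{s}}^g$ and flow limits $\underline{\mathbf{p}}<\overline{\mathbf{p}}$ are fixed. Since $\btheta$ determines $\sgen$, we describe a feasible point by its angles alone.

\section{Preliminaries}

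\subsection{OPF Operator}
Let $\Omega$ be the set of loads $\sload>0$ for which \eqref{eq:opf} is feasible. This set is convex and bounded. The following assumption is in force throughout.

\begin{assumption}\label{A:unique}
For each $\sload\in\Omega$, problem \eqref{eq:opf} has exactly one optimal solution.
\end{assumption}

This is \cite[Assumption~2]{ZAL} with its condition on the multipliers removed. We denote the optimal generation by $\OPF(\sload)$ and the optimal angles by $\btheta(\sload)$. A generator or branch is \emph{binding} if its optimal output or flow equals one of its limits. The binding generators form the set $\SG(\sload)$, and the binding (or congested) branches form the set $\SB(\sload)$.

The derivative statement in \cite{ZAL} concerns the set of \emph{regular} loads
\begin{equation*}
\widetilde{\Omega}:=\{\sload\in\Omega : |\SG(\sload)|+|\SB(\sload)|=\nG-1\}.
\end{equation*}
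It is made under the following standing hypothesis \cite[Assumption~3]{ZAL}, which we use only where we say so.

\begin{assumption}\label{A:regular}
The regular loads are dense in $\Omega$. At each of them the Jacobian $\partial_{\sload}\OPF$ exists, and $\SG$ and $\SB$ are locally constant.
\end{assumption}

\subsection{System Monotonicity}
\begin{definition}[\cite{ZAL}]\label{def:mono}
Consider the pairs $\balpha\ge\bbeta$ in $\Omega$ with $\|\balpha-\bbeta\|_0=1$. The system is \emph{monotone} if $\OPF(\balpha)\ge\OPF(\bbeta)$ for every such pair. For $\delta>0$ and $\varepsilon\ge0$, it is \emph{$(\delta,\varepsilon)$-monotone} if every such pair with $\|\balpha-\bbeta\|_1\le\delta$ satisfies
\begin{equation*}
\sum_{i=1}^{\nG}[\OPF_i(\balpha)-\OPF_i(\bbeta)]^-\ge-\varepsilon.
\end{equation*}
\end{definition}

\section{Determining Monotonicity}

We first compare two load vectors, which need not be close to each other or regular.

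\begin{theorem}\label{thm:main}
Under Assumption~\ref{A:unique}, let $\balpha\ge\bbeta$ be loads in $\Omega$ with $\SB(\balpha)\cup\SB(\bbeta)\subseteq\Bridges$. Then $\OPF(\balpha)\ge\OPF(\bbeta)$.
\end{theorem}

\begin{proof}
Put $\bphi:=\btheta(\balpha)-\btheta(\bbeta)$, so that
\begin{equation*}
\LM\bphi=\begin{bmatrix}\OPF(\balpha)-\OPF(\bbeta)\\ \bbeta-\balpha\end{bmatrix},
\end{equation*}
and suppose that $(\LM\bphi)_j<0$ at a generator $j$. By \eqref{eq:lap}, $\bphi$ is strictly higher at some neighbor of $j$. Starting from $j$, step to a strictly higher neighbor for as long as there is one. This traces a simple path $P$ whose last bus $i$ has a lower neighbor and no higher one. Thus $(\LM\bphi)_i>0$, and $i$ is a generator because $\bbeta-\balpha\le0$.

Let $\bpsi$ be the unit transfer from $i$ to $j$. A bridge off $P$ has $i$ and $j$ on the same side, so $\bpsi$ sends nothing across it. A bridge on $P$ separates $i$ from $j$, so $\bpsi$ sends one unit across it toward $j$, the direction in which $\bphi$ strictly falls. Hence every generator output or bridge flow that is nonzero under $\bpsi$ has the same strict sign under $\bphi$. For small $t>0$, all outputs and bridge flows of
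\begin{equation*}
\btheta(\bbeta)+t\bpsi \qquad\text{and}\qquad \btheta(\balpha)-t\bpsi
\end{equation*}
therefore lie between their values at the two optima, and so within their limits. The other branches are slack at both optima and stay slack for small $t$. These two points are thus feasible for $\bbeta$ and $\balpha$, respectively. By uniqueness each costs strictly more than the optimum it came from, which gives both $\mathbf{f}_i>\mathbf{f}_j$ and $\mathbf{f}_j>\mathbf{f}_i$, a contradiction.
\end{proof}

The next statement is \cite[Theorem~2]{ZAL}.

\begin{theorem}\label{thm:derivative}
Under Assumptions~\ref{A:unique} and~\ref{A:regular}, let $\sload\in\widetilde{\Omega}$ satisfy $\SB(\sload)\subseteq\Bridges$. Then $\OPF$ is nondecreasing on a neighborhood of $\sload$ in $\Omega$, and $\partial_{\sload}\OPF(\sload)\ge0$.
\end{theorem}

\begin{proof}
The set $\SB$ is constant near $\sload$, so Theorem~\ref{thm:main} applies to all $\balpha\ge\bbeta$ there. In particular, $(\OPF(\sload+h\base_u)-\OPF(\sload))/h\ge0$ for each load $u$ and all small $h\neq0$. Let $h\to0$.
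\end{proof}

The global conclusions of \cite{ZAL} are its Corollaries~1 and~2. The first is now immediate, and it no longer requires Assumption~\ref{A:regular}.

\begin{corollary}\label{cor:tree}
Under Assumption~\ref{A:unique}, if $\SB(\sload)\subseteq\Bridges$ for all $\sload\in\Omega$, then the system is monotone. This holds in particular when the network is a tree.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies to every pair in Definition~\ref{def:mono}. In a tree, every branch is a bridge.
\end{proof}

\begin{corollary}\label{cor:bottleneck}
Under Assumptions~\ref{A:unique} and~\ref{A:regular}, if $\SB(\sload)\subseteq\Bridges$ for all $\sload\in\widetilde{\Omega}$, then the system is monotone.
\end{corollary}

\begin{proof}
Approximate a given pair by regular pairs and apply Theorem~\ref{thm:main}. The details are in the Appendix.
\end{proof}

\begin{remark}
The proof in \cite{ZAL} also shows that the Jacobian in Theorem~\ref{thm:derivative} has entries in $\{0,1\}$. Unit transfers give this too, again without counting. As in \cite{ZAL}, delete the binding branches. No component contains two nonbinding generators: the unit transfer $\bpsi$ between them would change no binding output or flow, so both $\btheta(\sload)\pm t\bpsi$ would be feasible for small $t$, contrary to uniqueness. By Assumption~\ref{A:regular}, the binding outputs and flows are constant near $\sload$. Each nonbinding generator therefore produces the total load of its component plus a constant.
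\end{remark}

\begin{remark}
Theorem~\ref{thm:main} and Corollary~\ref{cor:tree} also hold for a cost $\sum_k c_k(\sgen_k)$ with each $c_k$ convex, provided optima are unique. The exchange moves the two outputs of generator $i$ toward each other by equal amounts, and does the same for $j$. By convexity the sum of the two costs does not increase, which again contradicts uniqueness.
\end{remark}

\section{OPF Privacy}
For completeness we carry the argument through to the privacy guarantee \cite[Theorem~3]{ZAL}. This step was already short. It consists of the sensitivity bound of \cite{ZAL} and the Laplace argument of \cite{DMNS}, and we claim no simplification of it.

\subsection{Definition}
\begin{definition}[\cite{ZAL}]
Let $\Delta,\varrho>0$. A randomized map $\mathcal{M}$ on $\Omega$ is \emph{$(\Delta,\varrho)$-differentially private} if
\begin{equation*}
\mathbb{P}\{\mathcal{M}(\balpha)\in\mathcal{W}\}\le e^{\varrho}\,\mathbb{P}\{\mathcal{M}(\bbeta)\in\mathcal{W}\}
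\end{equation*}
for all measurable $\mathcal{W}$ and all $\balpha,\bbeta\in\Omega$ that differ in a single entry, by at most $\Delta$.
\end{definition}

\subsection{Aggregation Query}
Partition the buses into $r$ regions, and let $\tilde{\mathcal{M}}(\sload)\in\Real^{2r}$ list the total optimal generation and the total load of each region. The \emph{Laplace mechanism of scale $b$} releases $\tilde{\mathcal{M}}(\sload)+\mathbf{Y}$, where the entries of $\mathbf{Y}$ are independent with density $e^{-|y|/b}/(2b)$.

\begin{theorem}\label{thm:privacy}
Under Assumption~\ref{A:unique}, if the system is $(\Delta,\varepsilon)$-monotone, then the Laplace mechanism of scale $b=2(\Delta+\varepsilon)/\varrho$ is $(\Delta,\varrho)$-differentially private.
\end{theorem}

\begin{proof}
Label the two loads so that $\balpha\ge\bbeta$, and put $\mathbf{d}:=\OPF(\balpha)-\OPF(\bbeta)$. Injections sum to zero, so $\sum_i\mathbf{d}_i=\|\balpha-\bbeta\|_1\le\Delta$ and
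\begin{equation*}
\|\mathbf{d}\|_1=\sum_i\mathbf{d}_i-2\sum_i[\mathbf{d}_i]^-\le\Delta+2\varepsilon.
\end{equation*}
Since the regions are disjoint,
\begin{equation*}
\|\tilde{\mathcal{M}}(\balpha)-\tilde{\mathcal{M}}(\bbeta)\|_1\le\|\mathbf{d}\|_1+\Delta\le b\varrho.
\end{equation*}
The output has density $(2b)^{-2r}\exp(-\|\mathbf{y}-\tilde{\mathcal{M}}(\sload)\|_1/b)$. By the triangle inequality, the densities for $\balpha$ and $\bbeta$ are everywhere within a factor $e^{\varrho}$ of each other. Integrate over $\mathcal{W}$.
\end{proof}

A monotone system is $(\Delta,0)$-monotone, so we obtain the following.

\begin{corollary}
Under the hypotheses of Corollary~\ref{cor:tree} or Corollary~\ref{cor:bottleneck}, the Laplace mechanism of scale $2\Delta/\varrho$ is $(\Delta,\varrho)$-differentially private for every choice of regions.
\end{corollary}

\section{Examples}
Two small networks illustrate the hypotheses. Both have generators at buses $1$ and $2$ with $\mathbf{f}=(1,2)$, a load $\ell$ at bus $3$, and unit susceptances. The flow on branch $\{1,3\}$ is limited to $[-2,2]$, and all other flows to $[-20,20]$.

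\subsection{Radial Network}
Take the branches $\{1,3\}$ and $\{2,3\}$, with output ranges $[0,2]$ and $[0,10]$ for the two generators. Then $\Omega=(0,12]$ and
\begin{equation*}
\OPF(\ell)=(\min\{\ell,2\},\,\max\{\ell-2,0\}).
\end{equation*}
Generator $1$ has the same rating as its branch, and both are binding for all $\ell\ge2$. The regular loads are therefore not dense, so this system lies outside the assumptions of \cite{ZAL}. Corollary~\ref{cor:tree} still applies.

\subsection{Ring Network}
Add the branch $\{1,2\}$ and give both generators the range $[0,10]$. The flow from bus $1$ to bus $3$ is now $(\sgen_1+\ell)/3$, so $\Omega=(0,6]$ and $\OPF_1(\ell)=\min\{\ell,6-\ell\}$. No branch is binding at the regular load $\ell=2$, yet $\OPF_1(5)<\OPF_1(2)$. The bridge condition in Theorem~\ref{thm:main} thus cannot be imposed at the smaller load alone. For the same reason, the monotonicity asserted in \cite[Theorem~2]{ZAL} must be read locally, as in Theorem~\ref{thm:derivative}.

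\section{Conclusion}
We have shown by one exchange that, when DC OPF optima are unique and only bridges are congested at two ordered load vectors, the optimal generations are ordered in the same way. This recovers the topological results of \cite{ZAL} under their original assumptions. For radial networks, it shows that uniqueness alone is enough for the privacy guarantee.

\begin{thebibliography}{9}
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Theory of Cryptography Conference}, 2006, pp.~265--284.
\bibitem{ZAL} F.~Zhou, J.~Anderson, and S.~H. Low, ``Differential privacy of aggregated DC optimal power flow data,'' arXiv:1903.11237, 2019.
\bibitem{Operator} F.~Zhou, J.~Anderson, and S.~H. Low, ``The optimal power flow operator: Theory and computation,'' arXiv:1907.02219, 2019.
\bibitem{Worst} J.~Anderson, F.~Zhou, and S.~H. Low, ``Worst-case sensitivity of DC optimal power flow problems,'' arXiv:2004.01572, 2020.
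\bibitem{GV} F.~Granot and A.~F. Veinott, Jr., ``Substitutes, complements and ripples in network flows,'' \emph{Mathematics of Operations Research}, vol.~10, no.~3, pp.~471--497, 1985.
\bibitem{MuSh} K.~Murota and A.~Shioura, ``M-convex function on generalized polymatroid,'' \emph{Mathematics of Operations Research}, vol.~24, no.~1, pp.~95--105, 1999.
\bibitem{VMC} M.~Vuffray, S.~Misra, and M.~Chertkov, ``Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows,'' arXiv:1504.00910, 2015.
\bibitem{MaSh} O.~L. Mangasarian and T.-H. Shiau, ``Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems,'' \emph{SIAM Journal on Control and Optimization}, vol.~25, no.~3, pp.~583--595, 1987.
\end{thebibliography}

\appendix

\subsection{Proof of Corollary~\ref{cor:bottleneck}}
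We use one standard fact, which is needed nowhere else in the paper \cite{MaSh}. For a linear program with fixed constraint matrix and cost vector, there is a constant $K$ with the following property: if the program has optimal solutions for right-hand sides $\mathbf{a}$ and $\mathbf{a}'$, then each optimal solution for $\mathbf{a}$ is within $K\|\mathbf{a}-\mathbf{a}'\|$ of one for $\mathbf{a}'$. Under Assumption~\ref{A:unique}, it follows that $\OPF$ is continuous on $\Omega$.

Let $\balpha\ge\bbeta$ be in $\Omega$, let $R$ be the relative interior of $\Omega$, and fix $t\in(0,1)$. By convexity, the maps
\begin{equation*}
\mathbf{z}\mapsto(1-t)\balpha+t\mathbf{z},\qquad
\mathbf{z}\mapsto(1-t)\bbeta+t\mathbf{z}
\end{equation*}
are homeomorphisms from $R$ onto relatively open subsets of $\Omega$. By Assumption~\ref{A:regular}, $\widetilde{\Omega}$ is relatively open and dense in $\Omega$. Its two preimages are therefore open and dense in $R$, and so they share a point $\mathbf{z}_t$. Both images of $\mathbf{z}_t$ are regular, so only bridges are binding there. Theorem~\ref{thm:main} gives
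\begin{equation*}
\OPF\big((1-t)\balpha+t\mathbf{z}_t\big)\ge\OPF\big((1-t)\bbeta+t\mathbf{z}_t\big).
\end{equation*}
Since $\Omega$ is bounded and $\OPF$ is continuous, letting $t\to0$ yields $\OPF(\balpha)\ge\OPF(\bbeta)$.

\end{document}
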